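# Variance and Bias of Locally Weighted Regression of Any Degree: One-Sided, Symmetric, and General Designs

Claude

*Autonomous unpublished manuscript*

Consider locally weighted regression with uncorrelated errors of equal variance and an even weight function $W$ that is nonincreasing in $|x|$ and positive exactly on $(-1,1)$. For fits of degree zero, Cleveland (1979) showed that widening the window never increases the variance, whatever the design, if and only if $\log W(e^z)$ is concave. We prove the same equivalence for every degree and every fitted derivative when the design is one-sided, or symmetric, about the point of estimation. Under the same concavity condition, and for the same designs, the absolute bias never decreases if a specified derivative of the regression function has constant sign. For positive degree and unrestricted designs, the variance of the fitted value is always monotone only if $W$ is constant on $(0,1)$, and it can rise by an arbitrarily large factor exactly when $W(1-)=0$.

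KEY WORDS: Local polynomial regression; Bandwidth; Boundary estimation; Total positivity; Covariance inequality.

## 1. INTRODUCTION

Suppose four observations with uncorrelated errors of variance $\sigma^2$ are taken at $1,2,2,3$, and a line is fitted locally at $0$ with tricube weights and bandwidth $h$. The fitted value has variance $4.5\sigma^2$ for $2<h\le3$, and we shall see that the variance then falls monotonically toward $2.25\sigma^2$. Now move the first observation from $1$ to $-1$, which changes none of the weights. For $2<h\le3$ the fitted value is $(4y_1+y_2+y_3)/6$, with variance $.5\sigma^2$. This happens to be the ordinary least squares value from all four points. Every $h>3$ gives a different estimate, and so a larger variance. The subject of this article is what separates these two situations.

The starting point is the theorem of Cleveland (1979, Sec. 7), which rests on a lemma proved by Mallows. For local constant fitting, the variance is nonincreasing in $h$ for all designs if and only if

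$$C(z)=\log W(e^z),\qquad z<0,$$

is concave. Cleveland recommended local linear fitting and noted that monotonicity can fail, but his theorem covers only degree zero. Later, Seifert and Gasser (1996) studied the finite-sample variance of local polynomials, showed that it has no upper bound, and traced its erratic behavior to sparse parts of the design. Pinelis (2020) characterized the kernels for which the local constant fit preserves monotonicity of the data, which is a different property.

Related comparisons arise in heteroscedastic regression. Following Szroeter (1994), Bryan, Zhou, and Li (2024) determined the weights that improve on ordinary least squares for all design matrices. With several regressors their criteria are the determinant and trace of the covariance matrix, which do not order the variance of one specified coefficient. We know of no earlier extension of Cleveland's characterization to positive degree.

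We show that concavity of $C$ is necessary and sufficient in every degree, and for every coefficient, on one-sided designs and on symmetric designs (Theorem 1). A fit of degree zero depends on the design only through distances, so this contains Cleveland's theorem. One-sided designs occur at the ends of every scatterplot and in regression discontinuity studies. Symmetric designs occur in the interior of equally spaced data.

Section 2 gives definitions. Section 3 proves a covariance inequality for least squares residuals, which is the main new step. Section 4 contains Theorem 1 and its counterpart for the bias. Section 5 treats fitted values for general designs. It identifies the weight functions for which the variance is always monotone, or monotone up to a constant. For weight functions such as tricube and design points at distinct distances, it also identifies the configurations on which monotonicity holds for all numbers of replicates.

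## 2. LOCALLY WEIGHTED REGRESSION OF DEGREE $d$

Let $y_i=g(x_i)+\epsilon_i$, $i=1,\dots,n$, where the $x_i$ are fixed and the $\epsilon_i$ are uncorrelated with mean $0$ and variance $\sigma^2>0$. We put the origin at the point of estimation. Throughout, $W$ is even, nonincreasing on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$. It need not be continuous.

Let $w_i=W(x_i/h)$, and let $\hat\beta_0,\dots,\hat\beta_d$ minimize

$$\sum_i w_i(y_i-\beta_0-\beta_1x_i-\dots-\beta_dx_i^d)^2 .$$

No robustness iterations are applied. Thus $\hat\beta_0$ is the fitted value and $m!\,\hat\beta_m$ estimates $g^{(m)}(0)$. The distinct values of the $x_i$ are called *sites*. We consider only those $h$ for which $(-h,h)$ contains at least $d+1$ sites. Then

$$\hat\beta_m=\sum_i w_i\pi(x_i)y_i,\qquad \nu_m(h)=\operatorname{var}\hat\beta_m=\sigma^2\sum_i w_i^2\pi(x_i)^2, \tag{2.1}$$

where $\pi$ is the unique polynomial of degree at most $d$ that makes the estimate unbiased for all polynomials $g$ of degree at most $d$.

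A design is *one-sided* if all $x_i\ge0$ or all $x_i\le0$. It is *symmetric* if $t$ and $-t$ occur equally often for each $t$.

In constructing examples we allow a site to have any positive real multiplicity $n_k$. Its average response then has variance $\sigma^2/n_k$ and weight $n_kw_k$. The variance $\nu_m(h)$ is continuous and homogeneous of degree $-1$ in the multiplicities. Hence a strict inequality $\nu_m(h_2)>c\,\nu_m(h_1)$ for real multiplicities yields one for integer multiplicities, with symmetry preserved if it is present.

## 3. AN INEQUALITY FOR WEIGHTED LEAST SQUARES

The derivative of the variance along a path of weights is an inner product of two residual vectors. We shall find the sign of this inner product by counting sign changes.

### 3.1 Sign Changes

A *sign pattern* of $v\in\mathbb R^N$ is any $\alpha\in\{-1,1\}^N$ with $\alpha_kv_k\ge0$ for all $k$, so that zero entries may receive either sign. Let $S(\alpha)$ be the number of $k$ with $\alpha_k\neq\alpha_{k+1}$. An $N\times j$ matrix with $N\ge j$ is a *T-matrix* if all its $j\times j$ minors are positive. A matrix with no columns counts as a T-matrix.

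The first lemma is classical (Gantmacher and Krein 2002; Karlin 1968). We prove it in the form needed.

**Lemma 1:** Let $B$ be an $N\times j$ T-matrix.

(a) Every sign pattern of a nonzero $u$ in the column space of $B$ has at most $j-1$ changes.

(b) Every sign pattern of a nonzero $v$ with $B'v=0$ has at least $j$ changes.

(c) If $[B,\mu]$ is also a T-matrix, $B'v=0$, and $v$ has no zero entries and exactly $j$ sign changes, then $v_N\langle v,\mu\rangle>0$.

*Proof:* If (a) fails, $u$ alternates weakly on some $j+1$ rows. The determinant of $[B,u]$ on these rows is zero, and the terms in its expansion along the last column all have the same weak sign. So $u$ vanishes on these rows, which forces $u=0$.

If (b) fails, we can divide the indices into $j$ consecutive nonempty blocks, on each of which $v$ has one weak sign. Then $v=Zc$, where the $j$ columns of $Z$ are nonnegative, nonzero, and supported on the successive blocks. By multilinearity $\det Z'B>0$. Thus $B'Zc=0$ gives $v=0$.

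For (c), let the $j+1$ columns of $Z$ be the restrictions of $|v|$ to the runs of constant sign. Then $v=Zc$ with $c_{j+1}=\operatorname{sign}v_N$. The matrix $H=Z'[B,\mu]$ has positive determinant and positive leading $j\times j$ minor, and $H'c=(0,\dots,0,\langle v,\mu\rangle)'$. Cramer's rule for $c_{j+1}$ gives the result. ∎

### 3.2 A Covariance Inequality for Residuals

Call an $N\times(q+1)$ matrix $X=[X_0,\xi]$, with last column $\xi$, *regular* if both $X_0$ and $X$ are T-matrices. With $\iota=(0,\dots,0,1)'$, put

$$p=X(X'X)^{-1}\iota,\qquad Q=I-X(X'X)^{-1}X' .$$

Products of vectors are taken entry by entry.

**Lemma 2:** Let $X$ be regular, and let $f,\tilde f\in\mathbb R^N$ have nonincreasing entries. Then

$$\langle Q(fp),Q(\tilde fp)\rangle\ge0. \tag{3.1}$$

If $[X,\mu]$ is a T-matrix, then also

$$\langle \mu,Q(fp)\rangle\le0. \tag{3.2}$$

For $q=0$, (3.1) is Chebyshev's covariance inequality, with probabilities proportional to $p_k^2$.

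*Proof:* If $N=q+1$ then $Q=0$, so let $N>q+1$. Each $p_k$ is a rational function of $X$ that is not identically zero, and the hypotheses on $X$ define an open set. By continuity we may suppose that no $p_k$ is zero. The vector $p$ lies in the column space of $X$, with $X_0'p=0$ and $\langle p,\xi\rangle=1$. By Lemma 1, it has exactly $q$ sign changes and $p_N>0$.

Let $V$ be the range of $Q$, and let $K=\{k<N:p_kp_{k+1}>0\}$. Then $|K|=N-q-1=\dim V$. Write $1_s$ for the indicator vector of $\{1,\dots,s\}$.

*Step 1: A basis of $V$.* Define $T:V\to\mathbb R^K$ by

$$(Tv)_k=v_k/p_k-v_{k+1}/p_{k+1}.$$

If $Tv=0$, then $v$ is a multiple of $p$ on each of the $q+1$ runs of constant sign of $p$. It therefore has a sign pattern with at most $q$ changes, and $v=0$ by Lemma 1(b). Hence $T$ is bijective. For $i\in K$, let $v^i$ be the inverse image of the $i$th unit vector.

Cutting the runs of $p$ once more, between $i$ and $i+1$, gives $q+2$ blocks, and $v^i/p$ is constant on each. Every sign pattern of $v^i$ has at least $q+1$ changes. So $v^i$ is nonzero on every block and alternates from block to block. It follows that $v^i/p$ keeps its sign wherever $p$ changes sign, and changes sign between $i$ and $i+1$. Since it drops by $1$ there, $p_kv^i_k$ is positive for $k\le i$ and negative for $k>i$. These products sum to zero, so

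$$\langle v^i,1_tp\rangle>0\qquad(1\le t<N). \tag{3.3}$$

Also $v^i_N<0$. When $[X,\mu]$ is a T-matrix, Lemma 1(c) therefore gives

$$\langle v^i,\mu\rangle<0. \tag{3.4}$$

Now fix $s<N$ and put $e=Q(1_sp)$. The next two steps show that $Te\ge0$. We may suppose $e\ne0$.

*Step 2: Counting sign changes.* For real $\lambda$ let

$$z(\lambda)=e-\lambda p,\qquad u(\lambda)=z(\lambda)-1_sp .$$

The vector $z(\lambda)$ is orthogonal to $X_0$, and it is nonzero because $e\perp p$. Its sign patterns thus have at least $q$ changes. The vector $u(\lambda)$ lies in the column space of $X$. If some $u(\lambda)$ is zero, then $e/p=\lambda+1_s$, and $Te\ge0$ at once. So suppose none is zero. Then every sign pattern of every $u(\lambda)$ has at most $q$ changes.

We claim that

$$S(\alpha)\in\{q,q+1\}\quad\text{for every sign pattern }\alpha\text{ of every }z(\lambda). \tag{3.5}$$

Fix $\lambda$ and $\alpha$. For each integer $j$ choose a sign pattern $\alpha^j$ of $z(\lambda+j)$, with $\alpha^0=\alpha$. Let $L_j$ be the number of changes among its first $s$ entries. Let $\chi_j$ be $1$ if $\alpha^j_s\ne\alpha^{j+1}_s$ and $0$ otherwise.

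The first $s$ entries of $\alpha^{j+1}$, followed by the last $N-s$ entries of $\alpha^j$, form a sign pattern of $u(\lambda+j)$. This pattern has at least $S(\alpha^j)-L_j+L_{j+1}-\chi_j$ changes. Therefore

$$0\le S(\alpha^j)-q\le L_j-L_{j+1}+\chi_j .$$

Sum over $-M\le j<M$. For large $M$ we have $\alpha^{-M}=\operatorname{sign}p=-\alpha^M$, so $L_{-M}=L_M$. The $\chi_j$ sum to $1$, because $z(\lambda+j)_s$ is strictly monotone in $j$. Thus the nonnegative numbers $S(\alpha^j)-q$ sum to at most $1$, which proves (3.5).

*Step 3: The signs of the coordinates.* Put $\rho=e/p$ and $\Delta_k=p_kp_{k+1}(\rho_k-\rho_{k+1})$. For $1<k<N$, the vector $z=z(\rho_k)$ has $z_k=0$. If $z_{k-1}z_{k+1}\ge0$, then $z$ has a sign pattern with $\alpha_{k-1}=\alpha_{k+1}$. Reversing $\alpha_k$ gives another sign pattern, whose number of changes differs by $2$. This contradicts (3.5). Hence $z_{k-1}z_{k+1}<0$, which is the same as $\Delta_{k-1}\Delta_k>0$.

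All the $\Delta_k$ thus have one sign, and so do all the $(Te)_i$, $i\in K$. That sign is positive by (3.3), since

$$0<\|e\|^2=\langle e,1_sp\rangle=\sum_{i\in K}(Te)_i\,\langle v^i,1_sp\rangle .$$

*Step 4: Monotone multipliers.* We have $f=f_N1_N+\sum_{s<N}(f_s-f_{s+1})1_s$ and $Qp=0$. So $Q(fp)$ is a nonnegative combination of the $v^i$. The same expansion of $\tilde f$, together with (3.3), gives $\langle v^i,\tilde fp\rangle\ge0$. This proves (3.1), and (3.4) proves (3.2). ∎

### 3.3 Comparing Two Sets of Weights

Let $Y_1,\dots,Y_N$ be uncorrelated, with means $\mu_k$ and variances $\sigma^2/n_k$. Let $\hat\theta(w)$ be the last coefficient in the regression of $Y$ on $X$ with weights $n_kw_k$.

**Lemma 3:** Let $X$ be regular. Suppose that $a_k>0$, that $b_k\ge0$ with at least $q+1$ of the $b_k$ positive, and that $a_k$ and $b_k/a_k$ are nonincreasing. Then

$$\operatorname{var}\hat\theta(a)\le\operatorname{var}\hat\theta(b).$$

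If $[X,\mu]$ is a T-matrix, or if $N=q+1$, then also $E\hat\theta(a)\ge E\hat\theta(b)$.

When $X$ is a column of ones and all $n_k=1$, the variance inequality is the one in Mallows's lemma.

*Proof:* Replacing $b$ by $b+\eta a$ and letting $\eta\downarrow0$, we may suppose $b>0$. We differentiate along a monotone tilt of the weights, as is done in Markov's theorem on zeros of orthogonal polynomials (Szegő 1975, Sec. 6.12). For $0\le\tau\le1$ let $w=a(b/a)^{1-\tau}$. The entries of $w$ are nonincreasing, and $dw/d\tau=-fw$, where $f=\log(b/a)$ is also nonincreasing.

Let $A=\operatorname{diag}(n_kw_k)$, and form $p$ and $Q$ from the regular matrix $A^{1/2}X$. Then $\hat\theta(w)=\langle r,Y\rangle$, where

$$r=AX(X'AX)^{-1}\iota=A^{1/2}p .$$

Differentiation gives

$$\frac{dr}{d\tau}=-fr+AX(X'AX)^{-1}X'(fr)=-A^{1/2}Q(fp).$$

The variance is $\sigma^2\sum r_k^2/n_k$, so by (3.1)

$$\frac{d}{d\tau}\operatorname{var}\hat\theta(w)=-2\sigma^2\langle Q(wp),Q(fp)\rangle\le0 .$$

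The derivative of the mean is $-\langle A^{1/2}\mu,Q(fp)\rangle$. It is zero if $N=q+1$, and it is nonnegative by (3.2) if $[X,\mu]$ is a T-matrix. Integrating from $0$ to $1$ proves both statements. ∎

## 4. VARIANCE AND BIAS FOR ONE-SIDED AND SYMMETRIC DESIGNS

### 4.1 Reduction to Distances

Fix $0\le m\le d$. Let $t_1<\dots<t_N$ be the distinct values of $|x_i|$, occurring $n_1,\dots,n_N$ times.

For a one-sided design we may suppose, after a reflection, that all $x_i\ge0$. Let $J=\{0,\dots,d\}$, let $Y_k$ be the average response at $t_k$, and let $G=g$.

For a symmetric design, even and odd powers are orthogonal in the weighted inner product. Hence $\hat\beta_m$ is unchanged if we retain only the exponents in

$$J=\{j: 0\le j\le d,\ j\equiv m \pmod 2\}.$$

Let $Y_k$ be the average of $(\operatorname{sign}x_i)^my_i$ over $|x_i|=t_k$, taking $\operatorname{sign}0=1$, and let $G(t)=\{g(t)+(-1)^mg(-t)\}/2$.

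In both cases $\hat\beta_m$ is the coefficient of $t^m$ in the regression of $Y_k$ on $t_k^j$, $j\in J$, with weights $n_kW(t_k/h)$. The $Y_k$ are uncorrelated with variances $\sigma^2/n_k$, and we may take $EY_k=G(t_k)$. The only exception to this last identity is $t_1=0$ in a symmetric design with $m$ odd, and there $Y_1$ does not enter the estimate.

Let $|J|=q+1$, and let $l$ be the number of elements of $J$ that exceed $m$. Let $X_0$ have columns $(t_k^j)$, $j\in J\setminus\{m\}$, in increasing order of $j$, and let $\xi_k=(-1)^lt_k^m$. Then $\hat\theta=(-1)^l\hat\beta_m$. A generalized Vandermonde determinant with increasing positive nodes and increasing exponents is positive (Gantmacher and Krein 2002). So $X=[X_0,\xi]$ is regular if $t_1>0$.

If $t_1=0$, we move $t_1$ slightly to the right while holding all weights fixed, and then pass to the limit. This is legitimate because the limiting normal equations are nonsingular. We may therefore suppose $t_1>0$ when proving weak inequalities.

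### 4.2 Variance

**Theorem 1:** Fix any degree $d\ge0$ and any $m$ with $0\le m\le d$. The following are equivalent:

1. $C$ is concave on $(-\infty,0)$.
2. $\nu_m(h)$ is nonincreasing in $h$ for every one-sided design.
3. $\nu_m(h)$ is nonincreasing in $h$ for every symmetric design.

*Proof:* Let $C$ be concave and $h_1<h_2$. Discard the distances $t_k\ge h_2$, and put $a_k=W(t_k/h_2)$ and $b_k=W(t_k/h_1)$. The $a_k$ are positive and nonincreasing. The ratios $b_k/a_k$ are nonincreasing by Cleveland's argument, which runs as follows. They lie in $[0,1]$, equal $1$ at distance $0$, and vanish at distances $h_1$ and beyond. In between,

$$\log(b_k/a_k)=C(z_k+\delta)-C(z_k),\qquad z_k=\log(t_k/h_2),\quad \delta=\log(h_2/h_1),$$

and the increments of a concave function are nonincreasing. Lemma 3 now gives $\nu_m(h_2)\le\nu_m(h_1)$ for both kinds of design.

Conversely, suppose $C$ is not concave. Being monotone, it is then not midpoint concave. So there are $z$ and $\delta>0$ with $z+2\delta<0$ and

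$$C(z+\delta)-C(z)<C(z+2\delta)-C(z+\delta)\le0 .$$

Put $t'=e^z$, $t''=e^{z+\delta}$, $h_1=e^{-\delta}$, and $h_2=1$. The ratio $\kappa(h)=W(t''/h)/W(t'/h)$ satisfies $0<\kappa(h_2)<\kappa(h_1)\le1$.

Choose $0<t_1<\dots<t_q<t'$. By the positivity of the Vandermonde determinants, the span of $\{t^j:j\in J\}$ has a basis $\omega,\ell_1,\dots,\ell_q$ with these properties:

- $\omega$ vanishes at $t_1,\dots,t_q$ and at no other positive point, and its coefficient of $t^m$ is $1$;
- $\ell_i$ has no term in $t^m$, and for $k\le q$ the value $\ell_i(t_k)$ is $1$ if $k=i$ and $0$ otherwise.

In this basis $\hat\beta_m$ is the coefficient of $\omega$. Give each of $t_1,\dots,t_q$ multiplicity $M$, and give $t'$ and $t''$ multiplicities $\omega(t')^{-2}$ and $\omega(t'')^{-2}$. For a symmetric design, divide each multiplicity equally between $t$ and $-t$. In either case both windows contain at least $d+2$ sites.

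Fix $h\in\{h_1,h_2\}$, and write $w'=W(t'/h)$ and $w''=W(t''/h)$. The row of the weighted Gram matrix belonging to $\omega$ does not depend on $M$, and its diagonal entry is $w'+w''$. The block belonging to the $\ell_i$ is $M\operatorname{diag}(W(t_i/h))$ plus a fixed matrix. Block inversion shows that the polynomial in (2.1) is $\pi=\omega/(w'+w'')+O(M^{-1})$. The distances $t_1,\dots,t_q$ then contribute $O(M^{-1})$ to the variance, and

$$\lim_{M\to\infty}\nu_m(h)=\sigma^2\,\frac{1+\kappa(h)^2}{(1+\kappa(h))^2}.$$

The right side is strictly decreasing in $\kappa$ on $(0,1]$. Hence $\nu_m(h_2)>\nu_m(h_1)$ for large $M$, and statements 2 and 3 both fail. ∎

The usual estimate of a jump in $g$, or in one of its derivatives, is a difference of two one-sided fits based on disjoint data. If $C$ is concave, its variance is therefore nonincreasing in each of the two bandwidths. For this the error variance need only be constant on each side.

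### 4.3 Bias

For a one-sided design let $D=d+1$. For a symmetric design let $D$ be the smallest integer that exceeds $d$ and has the parity of $m$.

**Theorem 2:** Let $C$ be concave and let the design be one-sided or symmetric. Suppose $g^{(D)}$ is continuous and does not change sign on an interval containing $0$ and all the sites. Then

$$\left|E\hat\beta_m-g^{(m)}(0)/m!\right|$$

is nondecreasing in $h$.

*Proof:* The case in which $0$ is the only site is trivial. Otherwise make the reduction of Section 4.1 and, changing the sign of $g$ if necessary, suppose $g^{(D)}\ge0$. Then $G^{(D)}\ge0$.

Interpolate $G$ at any $q+2$ positive points of the interval by a combination $P$ of the powers $t^j$, $j\in J\cup\{D\}$. In the one-sided case $G-P$ has at least $q+2=D+1$ zeros. In the symmetric case parity gives it at least $2q+4\ge D+1$ zeros. By Rolle's theorem, the coefficient of $t^D$ in $P$ is nonnegative.

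Cramer's rule now shows that, when $N>q+1$, appending the column $G(t_k)+\eta t_k^D$ to $X$ gives a T-matrix for every $\eta>0$. Applying Lemma 3 and letting $\eta\downarrow0$, we obtain

$$E\hat\theta(a)\ge E\hat\theta(b) \tag{4.1}$$

for any positive distances in the interval, any multiplicities, and any weights as in that lemma. With the weights used in Theorem 1, this says that $(-1)^lE\hat\beta_m$ is nondecreasing in $h$.

It remains to show that $(-1)^lE\hat\beta_m\ge(-1)^lg^{(m)}(0)/m!$. Fix $h$ and discard the distances of weight zero. Adjoin new distances $\delta,2\delta,\dots,(q+1)\delta<t_1$, each with multiplicity $\eta$ and mean given by $G$. Let $a$ and $b$ both equal $W(0)$ at the new distances. At the old distances let $a_k=W(t_k/h)$ and $b_k=0$.

As $\eta\downarrow0$, the left side of (4.1) tends to $(-1)^lE\hat\beta_m$. The right side is $(-1)^l$ times the coefficient of $t^m$ in the interpolant of $G$, with exponents in $J$, at the new distances. Since

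$$G(t)=\sum_{j\in J}g^{(j)}(0)\,t^j/j!+O(t^D),$$

rescaling by $\delta$ shows that this coefficient is $g^{(m)}(0)/m!+O(\delta^{D-m})$. Letting $\delta\downarrow0$ completes the proof. ∎

## 5. VARIANCE FOR GENERAL DESIGNS

We now take $d\ge1$ and write $\nu=\nu_0$ for the variance of the fitted value. The next lemma generalizes the second example of Section 1.

**Lemma 4:** Let $z_0,\dots,z_d$ be distinct nonzero points, not all of one sign, and let $|c|>\max|z_j|$. Put $h_1=|c|$. Suppose that $h_2>h_1$ and that the numbers $w_j=W(z_j/h_2)$ are not all equal. Then there are multiplicities on $z_0,\dots,z_d,c$ for which $\nu(h_2)>\nu(h_1)$.

*Proof:* Let $L_j$ be the Lagrange polynomials for the $z_j$, and let $\omega(x)=\prod(x-z_j)$. The numbers

$$L_j(0)L_j(c)=\frac{\omega(0)\,\omega(c)}{\omega'(z_j)^2\,(-z_j)(c-z_j)}$$

are nonzero and take both signs. As the multiplicities $n_j$ vary, the vector with entries $\gamma_j=L_j(0)L_j(c)/n_j$ ranges over an open orthant that meets the hyperplane $\sum\gamma_j=0$. Because the $w_j$ are not all equal, we can arrange that

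$$\sum\gamma_j=0,\qquad \sum\gamma_j/w_j\ne0 .$$

Give $c$ any positive multiplicity.

At $h_1$ the fitted value is $F=\sum L_j(0)Y_j$, where $Y_j$ is the average response at $z_j$. The polynomial $\sum L_j(0)L_j(x)/n_j$ vanishes at $c$. By the characterization in (2.1), applied with unit weights, $F$ is also the ordinary least squares value from all $d+2$ sites.

If the fitted value at $h_2$ were $F$, its polynomial $\pi$ would be $\sum L_j(0)L_j(x)/(n_jw_j)$ and would have to vanish at $c$. It does not vanish there. So the fitted value at $h_2$ is a different linear estimate, unbiased for polynomials of degree $d$. By uniqueness in the Gauss–Markov theorem, its variance is strictly larger. ∎

### 5.1 Conditions on the Weight Function

Monotonicity for uniform weights is an immediate consequence of the Gauss–Markov theorem. Apart from the value at the origin, there are no other examples.

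**Theorem 3:** Let $d\ge1$.

(a) $\nu(h)$ is nonincreasing for every design if and only if $W$ is constant on $(0,1)$.

(b) The supremum of $\nu(h_2)/\nu(h_1)$ over all designs and all $h_1<h_2$ is finite if and only if $W(1-)>0$. It is then at most $W(0)/W(1-)$.

*Proof:* For (a), suppose that $W=1$ on $(0,1)$, that $W(0)=\kappa\ge1$, and that $n_0\ge0$ observations lie at $0$. Let $R(h)$ be the minimum of $\sum_{0<|x_i|<h}P(x_i)^2$ over polynomials $P$ of degree at most $d$ with $P(0)=1$. It is nondecreasing in $h$. The normal equations for the minimizer $P$ show that $\pi=P/(\kappa n_0+R)$ in (2.1). Thus

$$\nu(h)=\sigma^2\,\frac{\kappa^2n_0+R(h)}{(\kappa n_0+R(h))^2},$$

which decreases as $R$ increases.

If $W$ is not constant on $(0,1)$, choose $-1<z_0<0<z_1<1$ with $W(z_0)\ne W(z_1)$. Choose further distinct nonzero points $z_2,\dots,z_d$ in $(-1,1)$, and $c$ with $\max|z_j|<c<1$. Lemma 4 applies with $h_2=1$.

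For (b), suppose first that $W(1-)>0$. Let $r_i(h)$ be the coefficient of $y_i$ in the fitted value, and let $w_i=W(x_i/h_2)$. Among coefficient vectors that are supported on $|x_i|<h_2$ and unbiased for polynomials of degree $d$, the vector $r(h_2)$ minimizes $\sum r_i^2/w_i$. This is the Gauss–Markov theorem for variances $1/w_i$. Summing over $|x_i|<h_2$, we get

$$\frac{\nu(h_2)}{W(0)}\le\sigma^2\sum\frac{r_i(h_2)^2}{w_i}\le\sigma^2\sum\frac{r_i(h_1)^2}{w_i}\le\frac{\nu(h_1)}{W(1-)} .$$

Now suppose $W(1-)=0$. Fix distinct $z_1,\dots,z_{d-1}$ in $(0,1/2)$, and let $0<\delta,\eta<1/4$. Put one observation at each $z_j$, one at $1-\delta$, and one at $-1+\eta$. Take $h_1=1$ and $h_2=1+\eta$, and add the site $1$ with multiplicity $1/W(1/h_2)$.

At $h_1$ the fit interpolates at $d+1$ points of $[-1,1]$ whose separations are bounded below. So $\nu(h_1)$ is bounded uniformly in $\delta$ and $\eta$.

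At $h_2$ the site $1$ has total weight $1$. As $\eta\downarrow0$ with $\delta$ fixed, the weight at $-1+\eta$ tends to $0$, while the weights at the remaining $d$ sites have positive limits. The coefficients of the fit therefore converge to those of interpolation at $z_1,\dots,z_{d-1},1-\delta,1$. The limiting coefficient of the observation at $1-\delta$ has absolute value

$$\frac1\delta\prod_j\frac{z_j}{1-\delta-z_j}\ \ge\ \frac1\delta\prod_jz_j .$$

Hence $\liminf_{\eta\downarrow0}\nu(h_2)\ge\sigma^2\delta^{-2}\prod z_j^2$, which is arbitrarily large for small $\delta$. ∎

### 5.2 Conditions on the Sites

When the sites lie at distinct distances, which excludes symmetry, one-sidedness is necessary up to a single site.

**Theorem 4:** Let $d\ge1$, let $C$ be concave, and let $W$ be strictly decreasing on $[0,1)$. Let $s_1,\dots,s_N$ be sites with $|s_1|<\dots<|s_N|$, at least $d+2$ of them nonzero. Then $\nu(h)$ is nonincreasing for every choice of positive multiplicities if and only if $s_1,\dots,s_{N-1}$ are all nonnegative or all nonpositive.

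*Proof:* For sufficiency, suppose $s_1,\dots,s_{N-1}\ge0$ and let $h_1<h_2$. Theorem 1 applies unless $-h_2<s_N<0$, so assume this. As in Section 4.1, we may take $s_1>0$. The numbers $u_k=-1/s_k$ are then increasing in $k$, including $k=N$. After reversing the columns and changing the signs of alternate ones, the design matrix has rows

$$(s_k^d,-s_k^{d-1},\dots,(-1)^d)=s_k^d\,(1,u_k,\dots,u_k^d).$$

Multiply the last row and the last average response by $(-1)^d$, which leaves the estimates unchanged. The rows are now positive multiples of ordinary Vandermonde rows with increasing nodes. So the matrix is regular, and its last coefficient is $\pm\hat\beta_0$. Lemma 3 applies with the weights used in Theorem 1.

For necessity, suppose both signs occur among $s_1,\dots,s_{N-1}$. Select $d+1$ nonzero sites among these, including both signs, and apply Lemma 4 with $c=s_N$ and any $h_2>|c|$. The weights are unequal because $W$ is strictly decreasing. By continuity, the strict inequality persists when the remaining sites are given sufficiently small positive multiplicities. ∎

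### 5.3 Common Weight Functions

For $W(x)=(1-|x|^a)^b$ on $(-1,1)$, with $a,b>0$,

$$C'(z)=-\frac{ab}{e^{-az}-1},$$

which is decreasing on $z<0$. The triangular, Epanechnikov, bisquare, and tricube functions are of this form. For each of them, and in every degree, widening the window cannot increase the variance of any coefficient on a one-sided or symmetric design. Each also has $W(1-)=0$. So in every positive degree there are two-sided designs on which widening the window multiplies the variance of the fitted value by an arbitrarily large factor.
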